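# Unimodular triangulations with polynomial-size descriptions in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unimodular triangulation of a rational cone may need exponentially many cones, already in the plane. We prove that in every fixed dimension $d$ this growth can be confined to arithmetic repetition. Given a rational fan in $\mathbf R^d$, one can compute in polynomial time a list of nested loops that runs exactly once through the maximal cones of a unimodular triangulation. The loop bounds and the generators of the cones are affine functions of the loop counters. The loops have depth at most $d-1$, which is optimal. The triangulation is face-to-face and keeps every cone that was already unimodular, so it resolves the singularities of the associated toric variety, though not necessarily by a projective morphism. For bounded integer programs with $n$ variables and $m$ independent equations, with $n-m$ fixed, this gives a polynomial-size description of a Brion–Vergne formula without complex poles in which every coefficient is $+1$.

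**Key words:** Integer programming, unimodular triangulations, toric resolution, generating functions, duality

## 1 Introduction

Let $A\in\mathbf Z^{m\times n}$ and $\Omega(b):=\{x\in\mathbf R^n_+\mid Ax=b\}$. Lasserre [13] approaches duality for integer programs through the four quantities

$$
\begin{aligned}
f(b,c)&:=\max_{x\in\Omega(b)}c^\top x, &\qquad f_{\mathbf Z}(b,c)&:=\max_{x\in\Omega(b)\cap\mathbf Z^n}c^\top x,\\
\widehat f(b,c)&:=\int_{\Omega(b)}e^{c^\top x}\,ds, & \widehat f_{\mathbf Z}(b,c)&:=\sum_{x\in\Omega(b)\cap\mathbf Z^n}e^{c^\top x}.
\end{aligned}
$$

Using the formulae of Brion and Vergne [4], he traces the difficulty of the right-hand column to the bases of $A$ that are not unimodular. A basis of index $\mu$ contributes one term to the integral. To the sum it contributes $\mu$ terms, located at complex poles.

There is a classical way to remove these poles: subdivide the relevant cones into unimodular ones. The same operation yields totally dual integral systems and resolves toric singularities [7, 12]. However, its output can be exponentially large. Every unimodular triangulation of the cone spanned by $(1,0)$ and $(1,K)$ has at least $K$ cones. For this reason Barvinok's algorithm [1, 3] gives up subdivision and uses *signed* sums of overlapping cones, as does the recent algorithm of Xin and Zhang [18]. A signed sum suffices for counting, but it does not provide a fan.

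We show that, in fixed dimension, a true subdivision is also available in polynomial time. In the plane this is familiar. The Hirzebruch–Jung triangulation consists of a few runs of rays in arithmetic progression, and Euclid's algorithm finds the runs. We prove the corresponding statement in every dimension.

To our knowledge, no such result was available in general dimension. Sebő [17] triangulates three-dimensional cones by their Hilbert bases. Bruns and von Thaden [5] bound the lengths of the vectors in a unimodular triangulation, and [15] does so for unimodular covers. These works control the size of the vectors, whereas we control the size of the description. See [11] for a survey.

### 1.1 Preliminaries

Cones are rational, polyhedral and pointed, unless stated otherwise. For a cone $C\subset\mathbf R^d$ let $\Lambda_C:=\mathbf Z^d\cap\operatorname{span}C$. The cone is *unimodular* if it is generated by a basis of $\Lambda_C$. We write $F\oplus G$ for $F+G$ when the spans of $F$ and $G$ are independent.

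A *fan* $\Phi$ is a finite set of cones, closed under taking faces, any two of which meet in a common face. Their union is denoted $|\Phi|$. A *subdivision* of $\Phi$ is a fan with the same union, each of whose cones lies in a cone of $\Phi$. A *unimodular triangulation* is a subdivision into unimodular cones. A fan is given by integer generators of its cones, written in binary.

The dimension $d$ is fixed throughout. A quantity is *bounded* if it is bounded by a function of $d$. The degree of a polynomial running time may depend on $d$.

### 1.2 Summary of content

(a) Theorem 1 gives the short description of a unimodular triangulation. It compares with the two known methods as follows.

| | Produces a fan | Size of the description |
|---|---|---|
| Classical subdivision | yes | can be exponential |
| Signed decomposition | no | polynomial |
| Theorem 1 | yes | polynomial |

(b) The main step is Theorem 2, in which nothing is compressed. Every fan has a subdivision of polynomial size whose cones are, up to bounded index, those of toric complete intersections.

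(c) We then draw two consequences for integer programs, one for the Brion–Vergne formula and one for total dual integrality.

## 2 Short unimodular triangulations

### 2.1 The main result

**Definition 1.** A *nest* of depth $r\ge0$ is a set

$$T=\{t\in\mathbf Z^r\mid 0\le t_j<H_j(t_1,\dots,t_{j-1}),\ j=1,\dots,r\}.$$

Each $H_j$ is an affine function with integer coefficients, nonnegative at all integer points that satisfy the first $j-1$ conditions. A nest of depth $0$ is a single point.

**Theorem 1.** *Fix $d$. Given a fan $\Phi\ne\{0\}$ in $\mathbf R^d$, one can compute in polynomial time nests $T_1,\dots,T_N$ of depths $r_i\le d-1$, and affine maps $W_i:\mathbf Z^{r_i}\to\mathbf Z^{d\times k_i}$ with integer coefficients, with the following properties.*

*(i) The cones spanned by the columns of $W_i(t)$, for $1\le i\le N$ and $t\in T_i$, are pairwise distinct and are the maximal cones of a unimodular triangulation $\mathcal T$ of $\Phi$. The columns are their primitive generators.*

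*(ii) Every unimodular cone of $\Phi$ belongs to $\mathcal T$.*

*(iii) In polynomial time one can count the maximal cones of $\mathcal T$, and find one that contains a given rational point of $|\Phi|$.*

The proof is in Section 5.6. By (i) and (ii), the toric morphism $X_{\mathcal T}\to X_\Phi$ is a resolution of singularities. It is proper, its source is smooth, and it is an isomorphism over the smooth locus of $X_\Phi$.

**Example.** The cone $\{0\le y_3\le y_2\le Ky_1\}$ has a triangulation into $K^2$ unimodular cones, given by two nests. In both, $0\le t_1<K$. The matrices are

$$
\begin{bmatrix}1&1&1\\ t_1&t_1&t_1+1\\ t_2&t_2+1&0\end{bmatrix}\ (0\le t_2<t_1),
\qquad
\begin{bmatrix}1&1&1\\ t_1&t_1+1&t_1+1\\ t_1&t_2&t_2+1\end{bmatrix}\ (0\le t_2<t_1+1).
$$

**Remark 1.** For $d\ge2$ the depth $d-1$ cannot be lowered. Consider the cone over $\{1\}\times[0,K]^{d-1}$. Each of its $(K+1)^{d-1}$ integer points at height one generates a ray of every unimodular triangulation. On a nest of depth at most $d-2$, a column of $W_i$ stays in an affine subspace that contains at most $(K+1)^{d-2}$ of these points. At least $(K+1)/d$ such nests would be needed.

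### 2.2 A partial resolution of polynomial size

**Definition 2.** Let $\Gamma$ be a lattice of rank $k\ge1$. A *tower* for $\Gamma$ is a cone $C=C_k$ which, in the coordinates of some basis of $\Gamma$, is built by

$$C_1=\{y_1\ge0\},\qquad C_j=\{(y,y_j)\mid y\in C_{j-1},\ 0\le y_j\le h_j(y)\}.\tag{1}$$

Here $h_j$ is a nonzero integer linear form that is nonnegative on $C_{j-1}$.

These are the cones of Nakajima [16], whose toric varieties are complete intersections. The faces of $C_j$ are the graphs of $0$ and $h_j$ over the faces of $C_{j-1}$, and the regions between them. It follows that every nonzero face of a tower is a tower, and that a tower is generated by lattice vectors with $y_1=1$.

**Theorem 2.** *Fix $d$. There is an integer $q=q(d)\ge1$ with the following property. Given a fan $\Phi$ in $\mathbf R^d$, one can compute in polynomial time a subdivision $\Sigma$ that contains all unimodular cones of $\Phi$ and in which every nonzero cone has the form $S=G_1\oplus\dots\oplus G_s$. Each $G_i$ is a tower for a lattice $\Gamma_i$, and*

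$$q\Lambda_S\subset\Gamma_1\oplus\dots\oplus\Gamma_s\subset\Lambda_S .$$

The proof is in Section 5.5. In toric terms, $X_\Sigma$ has polynomially many charts, each the quotient of a complete intersection by an abelian group of bounded order.

The argument has two parts. First we cut a cone into towers, without asking that they meet face to face. We start from cells on which the facet inequalities have roughly constant ratios, as in [6, 10], and tilt their walls so that a short lattice vector can be eliminated with bounded denominators.

Second, we put inside each tower a slightly smaller one. The shell between the two consists of lattice direct sums of an outer cone and an inner cone. The boundary and the inner tower can therefore be subdivided independently, and all conflicts between neighbouring towers pass to a lower dimension. Shells around a smaller copy of a simplex also appear in the proof of the Knudsen–Mumford–Waterman theorem in [11].

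## 3 Consequences for integer programs

### 3.1 A Brion–Vergne formula without complex poles

Let $A$ have rank $m$, let $d:=n-m\ge1$, and assume $\Omega(0)=\{0\}$, so that every $\Omega(b)$ is bounded. Let the columns of $U\in\mathbf Z^{n\times d}$ be a basis of $\mathbf Z^n\cap\ker A$, and normalize $ds$ by this lattice. Choose $R\in\mathbf Z^{d\times n}$ with $RU=I$.

For a unimodular matrix $W=[w_1|\dots|w_d]$, let $u_j(W)$ be the $j$th column of $U(W^\top)^{-1}$. Let $b\in A\mathbf Z^n$ with $\Omega(b)\neq\emptyset$. Define $\bar x_W(b)\in\mathbf R^n$ and $x_W(b)\in\mathbf Z^n$ as the solutions of $Ax=b$ with

$$w_j^\top R\,\bar x_W(b)=f(b,R^\top w_j),\qquad w_j^\top R\,x_W(b)=\lfloor f(b,R^\top w_j)\rfloor\qquad(j=1,\dots,d).$$

**Corollary 1.** *Fix $n-m$, and let $A$ be as above. From $A$ alone one can compute in polynomial time a description, by nests as in Theorem 1, of a set $\mathcal W$ of unimodular matrices such that*

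$$\widehat f(b,c)=\sum_{W\in\mathcal W}\frac{e^{c^\top\bar x_W(b)}}{\prod_j c^\top u_j(W)},\qquad
\widehat f_{\mathbf Z}(b,c)=\sum_{W\in\mathcal W}\frac{e^{c^\top x_W(b)}}{\prod_j\bigl(1-e^{-c^\top u_j(W)}\bigr)}.\tag{2}$$

*This holds for all $b\in A\mathbf Z^n$ with $\Omega(b)\ne\emptyset$, and all real $c$ for which no denominator vanishes.*

The proof is in Section 5.7. The integral and the sum now have the same index set, and the periodicity in $b$ enters only through Chvátal–Gomory rounding. Identities of this kind follow from any suitable unimodular triangulation [3]. What is new is that $\mathcal W$ has a short description. The sums may still have exponentially many terms, so (2) is not a faster counting algorithm.

### 3.2 Integer duality without a gap

**Corollary 2.** *Fix $m$, and let $A$ have rank $m$. One can compute in polynomial time a description by nests of a finite set $\mathcal V\subset A\mathbf R^n_+\cap\mathbf Z^m$ such that*

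$$\max\Bigl\{\sum_{w\in\mathcal V}f(w,c)\,y_w\Bigm|\sum_{w\in\mathcal V}y_ww=b,\ y\in\mathbf N^{\mathcal V}\Bigr\}=\min\{b^\top\lambda\mid A^\top\lambda\ge c\}\tag{3}$$

*for all $b\in A\mathbf R^n_+\cap\mathbf Z^m$ and all $c$ for which $A^\top\lambda\ge c$ is feasible. There is a continuous piecewise linear map $b\mapsto y(b)$, independent of $c$, that gives an optimal solution for every such $b$. The vector $y(b)$ has at most $m$ nonzero entries, and they can be computed in polynomial time.*

The proof is also in Section 5.7. Thus the inequalities $w^\top\lambda\ge f(w,c)$, $w\in\mathcal V$, form a totally dual integral system for the dual polyhedron. The existence of such systems is due to Giles and Pulleyblank [9].

## 4 Conclusion

In fixed dimension, the exponential size of unimodular triangulations can be reduced to repetition along at most $d-1$ integer parameters. Signed cones are therefore not needed for a description of polynomial size.

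We do not know whether the triangulation can also be made regular, that is, whether the resolution can be made projective. We have not tried to optimize the number of nests. The dual problem in complex variables asked for in [13] is a separate question, since our construction removes the complex poles.

## 5 Proofs

All constructions below run in polynomial time, and we do not repeat this in the lemmas. They use Hermite normal forms, basis reduction, and the enumeration of faces of cones and of hyperplane arrangements in dimension at most $d$. Every recursion has bounded depth. A tower is always computed together with its basis and its forms $h_j$.

### 5.1 Two constructions of fans

A finite set of cones that is closed under taking faces is a fan exactly when the relative interiors of its members are pairwise disjoint. This criterion justifies the following constructions.

**(S) Slabs.** Let $g_0\le\dots\le g_s$ be functions on $|\Phi|$ that are rational and linear on each cone of $\Phi$. Over each cone take the graphs of the $g_i$ and the *slabs* between consecutive graphs. These sets form a fan. Indeed, on the relative interior of a cone each difference $g_{i+1}-g_i$ is either identically zero or positive.

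**(R) Replacement.** Let $\Psi$ be a subfan of $\Sigma$. Suppose that each cone of $\Sigma$ is $F\oplus G$, where $F\in\Psi$ and no ray of $G$ is in $\Psi$. If $\Psi'$ subdivides $\Psi$, then the cones $E\oplus G$ with $E\in\Psi'$ and $E\subset F$ subdivide $\Sigma$. Indeed, faces and relative interiors of direct sums are the sums of faces and of relative interiors.

### 5.2 Dissection into towers

A *dissection* of a cone $C$ is a finite family of cones of the same dimension as $C$, with union $C$ and disjoint relative interiors.

**Lemma 1.** *Every cone $C$ of dimension $k\ge2$ has a dissection with the following property. Each piece comes with a primitive vector $u\in\Lambda_C$, and is defined in $\operatorname{span}C$ by inequalities $a(x)\ge0$ in which $a$ is integral on $\Lambda_C$ and $|a(u)|\le M$. The integer $M$ is bounded.*

*Proof.* After triangulating, we may assume that $C$ is simplicial. Take its integer facet forms as coordinates. Then $C=\mathbf R^k_+$, and the lattice $\Lambda$ satisfies $D\mathbf Z^k\subset\Lambda\subset\mathbf Z^k$ for an integer $D\ge1$ of polynomial length.

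Put $\kappa:=2^{k^2}$, and let $\varepsilon$ be the largest power of $1/2$ with $\varepsilon\kappa D<1$. Let $\mathcal R$ be the set of vectors $r\in\{1,\frac12,\dots,\varepsilon\}^k$ with $\max_i r_i=1$. It has polynomial size. For $r\in\mathcal R$ put

$$\xi_i:=x_i/r_i,\qquad \|x\|_r:=\max_i|\xi_i|,\qquad I_r:=\{i\mid r_i>\varepsilon\},$$

and fix an index $p$ with $r_p=1$.

*A short vector.* Compute a basis $b_1,\dots,b_k$ of $\Lambda$ that is LLL-reduced for the Euclidean norm of $\xi$. Its orthogonality defect is at most $2^{k(k-1)/4}$ [14]. By Cramer's rule and Hadamard's inequality, the coordinate forms $\beta_j$ of this basis satisfy

$$|\beta_j(x)|\,\|b_j\|_r\le\kappa\|x\|_r .$$

Let $u_r$ be a basis vector of least norm $\lambda_r:=\|u_r\|_r$. Then each $\beta_j$ has dual norm at most $\kappa/\lambda_r$, and so

$$\lambda_r\le\kappa\|v\|_r\qquad\text{for all }v\in\Lambda\setminus\{0\}.\tag{4}$$

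Taking $v=De_p$ gives $\lambda_r\le\kappa D$. For $i\notin I_r$, the $i$th coordinate of $u_r$ is an integer of absolute value at most $\varepsilon\lambda_r<1$. Hence

$$(u_r)_i=0\qquad(i\notin I_r).\tag{5}$$

*Tilted walls.* Let $\phi$ range over the forms $3\xi_p-\xi_i$, for all $i$, and $3\xi_i-\xi_p$, for $i\in I_r$. Each has dual norm at most $4$. Put $\theta:=10k\kappa/\lambda_r$ and

$$a_\phi:=\sum_j\lfloor\theta\phi(b_j)\rfloor\,\beta_j .$$

This form is integral on $\Lambda$, and

$$|a_\phi(x)/\theta-\phi(x)|\le\tfrac1{10}\|x\|_r,\qquad |a_\phi(x)|\le 50k\kappa\,\|x\|_r/\lambda_r .\tag{6}$$

Call the $a_\phi$ the *walls* of $r$, and let $Q_r$ be the part of $C$ on which all of them are nonnegative.

Suppose $0\le\xi_i\le1$ for all $i$, and $\xi_i\ge\frac12$ for $i\in I_r$. Then every $\phi$ is at least $\frac12$, so $x\in Q_r$. Every $x\in C$ with $\max_i x_i=1$ satisfies these conditions for some $r$. Thus the $Q_r$ are $k$-dimensional and cover $C$.

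Conversely, let $x\in Q_r$ and $\|x\|_r=1$. Some $\xi_i$ equals $1$, so (6) gives $3\xi_p\ge\frac9{10}$. It then gives $3\xi_i\ge\xi_p-\frac1{10}\ge\frac15$ for $i\in I_r$. Therefore

$$x_i\ge r_i\|x\|_r/15\qquad(x\in Q_r,\ i\in I_r).\tag{7}$$

In particular, the inequalities $x_i\ge0$ with $i\in I_r$ define no facet of $Q_r$ and can be omitted. The remaining coordinate forms vanish at $u_r$, by (5).

*Neighbours.* Call $r$ and $s$ neighbours if $Q_r\cap Q_s$ contains some $x\ne0$; we allow $s=r$. Scale $x$ so that $\max_i x_i=1$. Then $1\le\|x\|_r\le15$, by (7) with $i=p$, and so

$$r_i/15\le\max(x_i,\varepsilon)\le15r_i\qquad\text{for all }i.$$

The same holds for $s$. The two norms thus differ by a factor of at most $225$, and (4) gives $\lambda_r\le225\kappa\lambda_s$. By (6), every wall $a$ of $s$ satisfies

$$|a(u_r)|\le50k\kappa\cdot225\,\lambda_r/\lambda_s\le 50\cdot225^2k\kappa^2=:M .$$

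Order $\mathcal R$. Cut each $Q_r$ along the walls of all its neighbours, and keep the $k$-dimensional cells that lie in no earlier $Q_s$. A cell either lies in $Q_s$ or has interior disjoint from it, so the cells kept dissect $C$. For those cut from $Q_r$, take $u=u_r$. $\square$

**Lemma 2.** *Every nonzero cone $C$ has a dissection into towers, each for a sublattice of bounded index in $\Lambda_C$.*

*Proof.* We use induction on $k=\dim C$. A ray is a tower. For $k\ge2$ it suffices to treat one piece from Lemma 1. Choose lattice coordinates $(x,y)\in\mathbf Z^{k-1}\times\mathbf Z$ with $u=(0,1)$. The inequalities that involve $y$ become lower and upper bounds on $y$, given by linear forms in $x$ that are integral on $M!\,\mathbf Z^{k-1}$. At least one bound is present, because the piece is pointed.

Project the piece to $\mathbf R^{k-1}$. Cut the image, which need not be pointed, along the coordinate hyperplanes and the hyperplanes on which two distinct bounds agree. By induction, dissect each full-dimensional cell into towers. Let $B$ be one of these towers, with lattice $\Gamma$. It is also a tower for $M!\,\Gamma$. We use the lattice $M!\,\Gamma\times\mathbf Z$, which has bounded index.

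If both kinds of bound are present, the part of the piece over $B$ is $\{g^-(x)\le y\le g^+(x)\}$ for two of the forms. The integral shear $y_k:=y-g^-(x)$ puts it in the form (1).

Otherwise a shear, and possibly a change of sign, turns this part into $B\times\{y_k\ge0\}$. This is a tower too, in the coordinates $y_1+y_k,\ y_k,\ y_2,\dots,y_{k-1}$. $\square$

### 5.3 Collars

Call a fan *split* if its rays are labelled *outer* or *inner* and every cone $S$ satisfies

$$S=F\oplus G,\qquad\Lambda_S=\Lambda_F\oplus\Lambda_G,$$

where $F$ is spanned by the outer rays of $S$ and $G$ by the inner rays. We call $F$ an outer cone and $G$ an inner cone. The condition passes from a cone to its faces. Every point of a split fan has an outer and an inner component, and these are linear and integral on each cone.

**Lemma 3.** *Let $\mathcal S$ be a split fan. Let $g^-\le g^+$ be functions on $|\mathcal S|$ that are linear and integral on each cone. Then the region between their graphs is the union of a split fan. Its outer cones are the graphs of $g^\pm$, and the slabs between them, over the outer cones of $\mathcal S$. The same holds for the inner cones.*

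*Proof.* For a point with outer component $v$ and inner component $x$, put $g(v+x):=g^-(v)+g^+(x)$. Apply (S) to $g^-\le g\le g^+$, and give each new ray the label of the ray below it.

Over $F\oplus G$, the integral shear by $g^-$ turns the lower slab into

$$F\times\{(x,y)\mid x\in G,\ 0\le y\le(g^+-g^-)(x)\}.$$

The lattice is $\Lambda_F\oplus(\Lambda_G\times\mathbf Z)$, so this cone is split. The shear by $g^+$ does the same for the upper slab, with $F$ and $G$ exchanged. The graphs are faces of these slabs. $\square$

The *prism* over a face $G$ of a tower $K$ is $\widehat G:=\{(y,t)\mid y\in G,\ 0\le t\le y_1\}$. It is a face of $\widehat K$. In the next two lemmas the lattice of the tower plays the role of $\mathbf Z^k$.

**Lemma 4.** *The prism $\widehat K$ has a split subdivision. Its outer cones are the faces of the bottom $\{t=0\}$, and its inner cones are the faces of the top $\{t=y_1\}$.*

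*Proof.* Start with the plane cone $0\le t\le y_1$, with outer ray $(1,0)$ and inner ray $(1,1)$. Apply Lemma 3 with $g^-=0$ and $g^+=h_j$, for $j=2,\dots,k$. $\square$

**Lemma 5.** *Let $C$ be a tower (1) in which all coefficients of the $h_j$ are divisible by $3$, and let*

$$K:=\{y\mid y_1\ge0,\ \ y_1\le y_j\le h_j(y)-y_1\ \ (j=2,\dots,k)\}.$$

*Then $K$ is a tower for the same lattice, and $K\setminus\{0\}$ lies in the interior of $C$. Moreover, $C$ has a split subdivision whose inner cones are the faces of $K$ and whose outer cones have union $\partial C$.*

*Proof.* We prove this for the successive stages $C_j$ and $K_j$. For $j=1$ the only ray is inner.

Assume the claim for $j$, with split fan $\mathcal S$, and put $h:=h_{j+1}$. The tower $K_j$ is generated by lattice vectors with $y_1=1$. They are interior to $C_j$, so $h$ is positive on them, hence at least $3$. Thus $h\ge3y_1$ on $K_j$. It follows that $K_{j+1}$ is a tower, with last coordinate $y_{j+1}-y_1$, and that its nonzero points are interior to $C_{j+1}$.

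For $x\in C_j$, let $\chi(x)$ be the first coordinate of the inner component of $x$. Then $\chi$ is linear and integral on each cone of $\mathcal S$, and $0\le3\chi\le h$. Cut $C_{j+1}$ into three layers by

$$0\le\chi\le h-\chi\le h .$$

Subdivide the middle layer by Lemma 3. Its inner cones are the faces of $K_{j+1}$. Its outer cones lie over $\partial C_j$, and so in $\partial C_{j+1}$.

Over a cone $F\oplus G$ of $\mathcal S$, the bottom layer is $F\oplus\widehat G$, and the lattice is the corresponding direct sum. Subdivide $\widehat K_j$ by Lemma 4 and extend to the layer by (R). The result is split. Its outer cones lie in $\{y_{j+1}=0\}$, and its inner cones are faces of $K_{j+1}$. Treat the top layer in the same way, after the reflection $y_{j+1}\mapsto h-y_{j+1}$.

On the graphs of $\chi$ and $h-\chi$, the adjoining layers both induce the lift of $\mathcal S$, with its labels. The three layers therefore form one split fan. A point with nonzero inner component is interior to $C_{j+1}$, so the outer cones cover the boundary. $\square$

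The divisibility assumption costs only a bounded index. Multiplying the $j$th basis vector by $3^{k-j}$, for each $j$, multiplies the coefficient of $y_i$ in $h_j$ by $3^{j-i}$.

### 5.4 Reductions

**Definition 3.** A *reduction* of a fan consists of a subdivision $\Sigma$, a subfan $\Psi\subset\Sigma$ called the *remainder*, and towers $K_1,\dots,K_\ell\in\Sigma$ for lattices $\Gamma_i\subset\mathbf Z^d$, called the *cores*. We require:

1. The sets $|\Psi|,K_1,\dots,K_\ell$ meet pairwise only at $0$.
2. Every cone of $\Sigma$ is $S=F\oplus G_1\oplus\dots\oplus G_\ell$, where $F\in\Psi$ and $G_i$ is a face of $K_i$, possibly $\{0\}$.
3. There is a bounded integer $q\ge1$ such that, for all such $S$ and all $v\in\Lambda_S$, the component $v_i$ of $v$ in $\operatorname{span}G_i$ satisfies $qv_i\in\Gamma_i$.

In condition 3, $q$ times the component in $\operatorname{span}F$ is then integral as well. Hence reductions can be composed. A reduction of the remainder extends by (R) to a reduction of the original fan, in which the two lists of cores are joined and the two integers $q$ are multiplied. We only ever make a bounded number of compositions.

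**Lemma 6.** *A fan $\Psi$ of dimension at most $k$, where $k\ge1$, has a reduction whose remainder has dimension less than $k$. If $k\ge2$, the remainder contains all rays of $\Psi$.*

*Proof.* Dissect each $k$-dimensional cone into towers $C^{(i)}$ by Lemma 2. Apply Lemma 5 to each of them, with a lattice $\Gamma_i$ of bounded index. This gives an inner tower $K_i$ and a subdivision $\mathcal S_i$ of $C^{(i)}$ that is split for $\Gamma_i$.

Collect the outer cones of all the $\mathcal S_i$ and the cones of $\Psi$ of dimension less than $k$. Their union $Z$ is the complement in $|\Psi|$ of the relative interiors of the $C^{(i)}$. Describe each collected cone by linear equations and inequalities, and form the arrangement of all the hyperplanes that occur. Its cells inside $Z$ form a fan $\Psi'$ of dimension less than $k$, and every collected cone is a union of cones of $\Psi'$.

In particular, $\Psi'$ induces a subdivision of the outer subfan of each $\mathcal S_i$. Extend it to $C^{(i)}$ by (R). These extensions and $\Psi'$ are together closed under faces, and their relative interiors partition $|\Psi|$. They form a subdivision of $\Psi$, with cores $K_i$ and remainder $\Psi'$.

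For condition 3, let $q$ be the least common multiple of the indices of the $\Gamma_i$. It is bounded. If $v$ is an integer vector in the span of a new cone inside $C^{(i)}$, then $qv\in\Gamma_i$. Since $\mathcal S_i$ is split, the inner component of $qv$ is in $\Gamma_i$. $\square$

By repeating Lemma 6, every fan has a reduction with remainder $\{0\}$. The next lemma lets us keep the cones that are already unimodular.

**Lemma 7.** *Let $\Psi_0$ be a subfan of $\Psi$ whose cones are unimodular and have dimension at most $j$, where $j\ge2$. Then $\Psi$ has a reduction with remainder $\Psi_0\cup\Psi'$, where $\Psi'$ is a subfan that contains no $j$-dimensional cone of $\Psi_0$.*

*Proof.* Let $\tau$ range over the $j$-dimensional cones of $\Psi_0$.

*Step 1: separating the cones $\tau$.* Star-subdivide each cone outside $\Psi_0$ at a relative interior vector, in order of decreasing dimension. The fan is now simplicial, and in each cone the rays from $\Psi_0$ span a cone of $\Psi_0$. So no cone contains two of the $\tau$.

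The *link* of $\tau$ consists of the cones $H$ such that $H$ and $\tau\oplus H$ are in the fan. To *shrink* it, choose for each of its rays $\rho$ a vector $\rho^*$ in the relative interior of $\tau\oplus\rho$, and star-subdivide at these vectors in turn. This affects only the cones $\tau\oplus H$ with $H\ne\{0\}$, and cuts each into a bounded number of cones. In the link, $H$ is replaced by the cone spanned by the $\rho^*$ with $\rho\subset H$.

Shrink every link once. A cone with a new ray lies in an old cone $\tau\oplus H$, so its new rays span a cone of a single link. By (R), the links can now be subdivided freely and independently.

*Step 2: straightening a link.* Fix $\tau$, and choose lattice coordinates $(x,y)\in\mathbf Z^{d-j}\times\mathbf Z^j$ with $\tau=\{0\}\times\mathbf R^j_+$. The link projects bijectively onto a fan in $\mathbf R^{d-j}$. Take a reduction $\Sigma$ of that fan with remainder $\{0\}$, cores $K_i$, lattices $\Gamma_i$ and integer $q$.

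For $x\in|\Sigma|$, let $\chi_i(x)$ be the first tower coordinate of the $K_i$-component of $x$, and put $\chi:=\sum_i\chi_i$. These functions are linear on each cone of $\Sigma$, and $\chi(x)>0$ for $x\neq0$.

Triangulate $\Sigma$ without new rays, and subdivide the link accordingly. Shrink it again, using the vectors $(x,\nu\chi(x)\mathbf 1)$, where $x$ runs through generators of the rays of $\Sigma$ and $\mathbf 1=(1,\dots,1)$. These vectors are admissible for a large enough integer $\nu$ of polynomial length. The union of the cones containing $\tau$ is now

$$Y_\tau:=\{(x,y)\mid x\in|\Sigma|,\ y\ge\nu\chi(x)\mathbf 1\}.$$

Do this for every $\tau$, and let $\Psi'$ consist of the cones that contain no $\tau$.

*Step 3: a new subdivision of $Y_\tau$.* Each point of $Y_\tau$ can be written uniquely with

$$y=v+(\nu\chi(x)+t)\mathbf 1,\qquad v\in\partial\mathbf R^j_+,\quad t\ge0 .$$

It lies in $|\Psi'|$ exactly when $t=0$. For $G\in\Sigma$, let $G^0$ and $G^1$ be the graphs over $G$ of $\nu\chi\mathbf 1$ and $(\nu+1)\chi\mathbf 1$. The new cores are the $K_i^1$, with the lattices lifted from the $\Gamma_i$.

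Subdivide the part $t\ge\chi(x)$ into the cones $\tau\oplus G^1$ and their faces.

For the part $0\le t\le\chi(x)$, work first in the coordinates $(x,t)$ and apply (S) to the partial sums of the $\chi_i$. Over $G=\bigoplus_lG_l$, the $i$th slab is the direct sum of $\widehat G_i$, the tops of the $\widehat G_l$ with $l<i$, and the bottoms of the $\widehat G_l$ with $l>i$. Subdivide every $\widehat K_i$ by Lemma 4 and extend by (R). Then take products with the proper faces $F$ of $\mathbf R^j_+$, in which $v$ ranges.

Each resulting cone is the direct sum of a cone $F\oplus E^0$, with $E\in\Sigma$, and of faces of the $K_i^1$. On $t=\chi(x)$ both parts induce the cones $F\oplus G^1$, so together they form a fan. The cones $F\oplus E^0$ are triangulated in $\Psi'$. A last application of (R) makes the new fan agree with $\Psi'$ on $t=0$.

The part of $Y_\tau$ over a cone of $\Sigma$ lies in a single cone of the original fan. Doing this for every $\tau$, we therefore obtain a subdivision of $\Psi$ that satisfies conditions 1 and 2, with remainder $\Psi_0\cup\Psi'$.

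For condition 3, let $(x,y)$ be an integer vector in the span of a new cone, and extend the $\chi_i$ linearly. The components of $qx$ lie in the $\Gamma_i$, so each $q\chi_i(x)$ is an integer. This settles the cones $\tau\oplus G^1$. For the other cones, some coordinate $v_l$ vanishes on $F$, and so $qt=qy_l-\nu q\chi(x)$ is an integer. The component of $q(x,t)$ in each prism thus lies in $\Gamma_i\times\mathbf Z$. By Lemma 4, so does the inner part of that component. $\square$

### 5.5 Proof of Theorem 2

Let $\Phi_0$ be the subfan of unimodular cones of $\Phi$. We maintain a reduction of $\Phi$ with remainder $\Phi_0\cup\Psi$, starting from $\Psi=\Phi$. Any reduction of $\Psi$ whose remainder contains $\Psi\cap\Phi_0$ gives a reduction of $\Phi_0\cup\Psi$, by adding the cones of $\Phi_0$ to the remainder.

For $j=d,\dots,2$, apply Lemma 7 with $\Psi_0=\Psi\cap\Phi_0$, and replace $\Psi$ by $\Psi'$. After this, the only nonzero cones common to $\Psi$ and $\Phi_0$ are rays. Next apply Lemma 6 to $\Psi$ for $k=d,\dots,2$.

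The remainder now consists of $\Phi_0$ and some further rays, so all its cones are unimodular. Declare each of its rays $\rho$ to be a core, with lattice $\Lambda_\rho$. We obtain a reduction $\Sigma$ of $\Phi$ with remainder $\{0\}$, in which every cone of $\Phi_0$ survives as a sum of one-dimensional cores. Since nonzero faces of towers are towers, conditions 2 and 3 give the theorem. $\square$

### 5.6 Proof of Theorem 1

Let $\Sigma$ be the reduction just constructed.

*Step 1: triangulating a core.* We use the known triangulation of a tower by stacking [8, 11], and record it as nests. Write the core in the form (1). Suppose that $C_{j-1}$ has a unimodular triangulation, with its ray generators ordered lexicographically. For a generator $p$, let $\alpha_p$ be the function that is linear on each cone, equals $1$ at $p$, and vanishes at the other generators. With $h=h_j$, apply (S) to the increasing sequence of functions

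$$\sum_{p'<p}h(p')\,\alpha_{p'}+t\,\alpha_p,\qquad t=0,\dots,h(p),\tag{8}$$

which runs from $0$ to $h$. Over a cone with generators $p_1<\dots<p_s$, the slabs of dimension $s+1$ are indexed by $i\in\{1,\dots,s\}$ and $0\le t<h(p_i)$. Their generators, in lexicographic order, are

$$(p_1,h(p_1)),\dots,(p_{i-1},h(p_{i-1})),\ (p_i,t),\ (p_i,t+1),\ (p_{i+1},0),\dots,(p_s,0).\tag{9}$$

These cones are unimodular for the lattice of the tower. By induction we obtain a triangulation of the whole core.

A nonzero face $G$ of the core is built by taking, at each level, either a graph or a slab of one more dimension. For a graph, the generators of a cone are lifted by an integer linear map. For a slab, we choose $i$ and introduce one counter $t$ as in (9). Its bound $h(p_i)$ is nonnegative and is an integer affine function of the earlier counters. So the cones of full dimension in $G$ are listed, once each, by $(\dim G-1)!$ nests of depth $\dim G-1$. Their ordered generators are integer affine functions of the counters.

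*Step 2: joining the cores.* Triangulate every core as in Step 1 and extend by (R). This gives a simplicial subdivision $\Sigma_1$ of $\Phi$, which we describe without listing it. Each of its rays lies in exactly one core and has a chosen generator. Order these generators first by core and then lexicographically.

A maximal cone $G_1\oplus\dots\oplus G_s$ of $\Sigma$, with all $G_i$ nonzero, contributes a bounded number of products of nests. Each product is a nest of depth $\sum_i(\dim G_i-1)\le d-1$. Hence the maximal cones of $\Sigma_1$ are listed once each by polynomially many nests, with generator matrices $V(t)$ that are affine in $t$.

For a $k$-dimensional cone of $\Sigma_1$ with ordered generator matrix $V$, define its *type* as $L:=\{\alpha\in\mathbf R^k\mid V\alpha\in\mathbf Z^d\}$. By condition 3 and Step 1,

$$\mathbf Z^k\subset L\subset q^{-1}\mathbf Z^k .\tag{10}$$

The types of its faces are the intersections of $L$ with the coordinate subspaces.

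*Step 3: removing the bounded index.* For each of the boundedly many lattices (10) with $k\le d$, we fix an $L$-unimodular triangulation of $\mathbf R^k_+$. We do so by induction on $k$, in such a way that each coordinate face carries the triangulation fixed for its own type.

If $\mathbf R^k_+$ is already $L$-unimodular, leave it unchanged. Otherwise its boundary has been triangulated by induction. Cone this triangulation from an interior ray. Then apply the classical theorem that every fan has a unimodular triangulation containing all its unimodular cones [7, Theorem 11.1.9]. The boundary is not altered. The resulting table depends only on $d$.

Subdivide each cone of $\Sigma_1$ according to its type. The subdivisions agree on common faces, so they form a unimodular triangulation $\mathcal T$ of $\Phi$. The cones of $\Phi_0$ are never subdivided, which proves (ii).

By (10), the type of $V(t)$ depends only on $t$ modulo $q$. For $\rho\in\{0,\dots,q-1\}^r$, substitute $t=qs+\rho$. The conditions defining the nest become

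$$0\le s_j<\bigl\lceil(H_j(qs+\rho)-\rho_j)/q\bigr\rceil .$$

The right side is an integer affine function of $s_1,\dots,s_{j-1}$. It is nonnegative when the earlier conditions hold, because then $H_j-\rho_j>-q$. So each residue class is again a nest.

On this class the type is $L=\{\alpha\in q^{-1}\mathbf Z^k\mid V(\rho)\alpha\in\mathbf Z^d\}$. For each maximal cone in the table entry for $L$, with matrix of $L$-primitive generators $B$, output

$$W(s):=V(qs+\rho)\,B .$$

This affine map has integer coefficients, since $qB$ and $V(\rho)B$ are integral. This proves (i).

*Step 4: queries.* The sum of a polynomial over $0\le t<H$ is a polynomial in $H$ for all integers $H\ge0$. The size of a nest is therefore found by at most $d-1$ such summations.

To locate a point, find a maximal cone of $\Sigma$ that contains it and compute its components. Locate each component level by level in (8), where comparisons give $i$ and a division gives $t$. Then consult the table. This proves (iii). $\square$

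### 5.7 Proofs of the corollaries

*Proof of Corollary 1.* The hyperplanes spanned by rows of $U$ cut $\mathbf R^d$ into a complete fan. Apply Theorem 1 to it, and let $\mathcal W$ be the set of matrices obtained.

Choose $x^0\in\mathbf Z^n$ with $Ax^0=b$ and $Rx^0=0$. The substitution $x=x^0+Uy$ identifies $\Omega(b)$ with a polytope $P\subset\mathbf R^d$ and matches their integer points. We have $f(b,R^\top w)=\max_{y\in P}w^\top y$. The normal cone $N_v$ at a vertex $v$, which need not be pointed, is full-dimensional and generated by rows of $-U$. It is thus a union of cones $W\mathbf R^d_+$ with $W\in\mathcal W$.

We use three standard facts [2, 3].

- Exponential sums and integrals extend linearly, as meromorphic functions, to combinations of indicator functions of rational polyhedra. They vanish on polyhedra that contain a line.
- Modulo such polyhedra, the indicator function of a nonempty polytope is the sum of those of its tangent cones at the vertices.
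- Polarity preserves linear relations between indicator functions of closed polyhedral cones.

Modulo cones of lower dimension, $N_v$ is the sum of the cones $W\mathbf R^d_+$ that it contains. So, modulo polyhedra with lines, the tangent cone at $v$ is the sum of the corresponding sets $\{y\mid W^\top y\le W^\top v\}$. In the variable $x$, such a set is $\bar x_W(b)-\sum_j\mathbf R_+u_j(W)$, and its integer points are $x_W(b)-\sum_j\mathbf N\,u_j(W)$. Integrating and summing give (2). $\square$

*Proof of Corollary 2.* The hyperplanes spanned by columns of $A$ cut $A\mathbf R^n_+$ into a fan. Apply Theorem 1, and let $\mathcal V$ be the set of all columns of the matrices $W_i(t)$. Let $y(b)$ be the coordinates of $b$ in a cone of $\mathcal T$ that contains it, extended by zeros. Because $\mathcal T$ is a unimodular fan, $y$ is well defined, continuous, and integral at integer points. It is computed by Theorem 1(iii).

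Each maximal cell of the arrangement lies in the cone of an optimal basis, so $f(\cdot,c)$ is linear on it. Hence $y(b)$ has value $f(b,c)$ in (3). No feasible $y$ has a larger value, since $f(\cdot,c)$ is superadditive. Linear programming duality completes the proof. $\square$
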